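# Exact Representation of Graphs with Subspaces of Optimal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projective dimension of a graph over a field $\mathbb F$ is the least $d$ for which the vertices can be assigned subspaces of $\mathbb F^d$ that intersect nontrivially exactly for adjacent pairs. Pudlák and Rödl introduced it in 1992 as a lower bound on branching program size. Counting shows that most $n$-vertex graphs need dimension $\Omega(\sqrt{n/\log n})$ over any field, while the best upper bound on record over the reals is $O(n/\log n)$, even for bipartite graphs.

We close this gap. Over a field with $q\le\infty$ elements, the maximum projective dimension of an $n$-vertex graph is $\Theta\big(\sqrt{n/\log\min(q,n)}\big)$. More generally, we determine the maximum for every value of the *arboricity*, up to absolute constants, and we do the same for Razborov's affine dimension. The construction starts from the polynomial encoding that Chanpuriya et al. used to factorize sparse networks. As an application, we show that the hardest Boolean function of $N$ variables has span program size $\Theta\big(\sqrt{2^N/\min(N,\log q)}\big)$.

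## 1 Introduction

One approach to lower bounds in complexity theory is to view a Boolean function as a graph, and to show that a small program yields a low-dimensional geometric representation of that graph. Branching programs lead to intersecting linear subspaces (Pudlák and Rödl, 1992), and formulas lead to intersecting affine subspaces (Razborov, 1990). A basic question about any such model is how large the dimension must be to represent every graph exactly.

**Expressiveness of subspaces.** A subspace of $\mathbb F^d$ is described by about $d^2$ field elements. For this reason, counting gives lower bounds of only $\Omega(\sqrt n)$ over a fixed finite field and $\Omega(\sqrt{n/\log n})$ over the reals (Pudlák and Rödl, 1992). Rónyai, Babai and Ganapathy (2001) extended the second bound to all fields. The best upper bound we know of is $O(n/\log n)$, for bipartite graphs over the reals (Pudlák and Rödl, 1994; see Dinesh et al., 2016). To meet the lower bound, a construction must use a constant fraction of the $d^2$ parameters. Over a large field, it must also extract $\Omega(\log n)$ bits of adjacency information from each one.

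**Polynomials: motivating example.** Chanpuriya et al. (2021) represent a sparse graph by orienting its edges so that in-degrees are small, and giving each vertex a polynomial whose roots are its in-neighbors. Suppose that each right vertex $y$ of a bipartite graph has at most 99 neighbors, and that the left vertices are real numbers. The polynomial $p_y$ has 100 coefficients. Write them in a $10\times10$ table $W_y$, so that

$$p_y(x)=u_x^\top W_yv_x,\qquad v_x=(1,x,\dots,x^9),\quad u_x=(1,x^{10},\dots,x^{90}).$$

Give $y$ the subspace $\{(v,W_yv)\}$ and give $x$ the subspace $\mathrm{span}(v_x)\times u_x^\perp$. These meet nontrivially exactly when $p_y(x)=0$, and they lie in dimension 20.

Here $x$ tests one linear condition on the table. To gain the logarithmic factor, we let $x$ compare many entries with prescribed values at once. The comparisons do not interfere if the entries form an *induced matching* in the support of the table.

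**Summary of main contributions.**

- We determine the maximum projective and affine dimension of $n$-vertex graphs over every field, up to absolute constants (Corollary 4.3).
- We do the same for graphs of arboricity at most $\alpha$, for every $\alpha$ (Theorem 4.2). For example, over an infinite field the answer is $\Theta(\sqrt\alpha)$ when $\alpha\le n^{0.99}$.
- We determine the worst-case span program size over every field, up to absolute constants (Theorem 5.1). Over infinite fields this improves the classical $O(2^{N/2})$ to $O(2^{N/2}/\sqrt N)$.

The new part of each result is the upper bound. The lower bounds follow from the known counting method, and we include their proofs.

## 2 Subspace Representation Model

Fix a field $\mathbb F$ with $q$ elements, where $q=\infty$ is allowed. Logarithms are base 2. All implied constants, and all thresholds for "large," are absolute. For an integer $n\ge2$ and a real number $0<\alpha\le n$, put

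$$Q=\min(q,n),\qquad L=\frac{\log n}{\log Q},\qquad \Phi(\alpha)=\sqrt{\frac{\alpha\log(4n/\alpha)}{\log Q}} .$$

The function $\Phi$ is increasing, $\Phi(\alpha/2)^2\le\frac34\Phi(\alpha)^2$, and $1\le L\le\log n\le4\sqrt n$. Hence

$$\sum_{j\ge0}\Phi(\alpha/2^j)\le8\,\Phi(\alpha),\qquad\text{and}\qquad L\le\sqrt2\,\Phi(\alpha)\ \text{ whenever }\alpha\ge L.\tag{1}$$

The *projective dimension* $\mathrm{pd}_{\mathbb F}(G)$ is the least $d$ for which there are linear subspaces $U_x\subseteq\mathbb F^d$ such that distinct vertices $x,y$ are adjacent iff $U_x\cap U_y\ne\{0\}$. The *affine dimension* $\mathrm{ad}_{\mathbb F}(G)$ is defined in the same way with nonempty affine subspaces and nonempty intersections. For bipartite graphs, some authors constrain only pairs on opposite sides. Our upper bounds imply the same bounds under that convention. The *arboricity* of $G$ is the least number of forests that cover its edges.

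**Tables.** Most of our work is done in a more structured model. Let $S=(S_y)_{y\in Y}$ be a family of subsets of a finite set $X$. A *table representation* of $S$ of *width* $a+b$ consists of matrices $W_y\in\mathbb F^{a\times b}$, subspaces $U_x\subseteq\mathbb F^b\times\mathbb F^a$, and a linear functional $\lambda$ on $\mathbb F^b$, such that:

- **(T1)** If $x\in S_y$, then $(v,W_yv)\in U_x$ for some $v$ with $\lambda(v)=1$.
- **(T2)** If $x\notin S_y$, then $(v,W_yv)\in U_x$ only for $v=0$.

Let $w(S)$ be the least width. Block-diagonal matrices, direct sums of subspaces, and sums of functionals give

$$w\big((S_y\cup S'_y)_{y\in Y}\big)\le w(S)+w(S').\tag{2}$$

We call $S$ an *$(n,\alpha)$-family* if $|X|\le n$, $|Y|\le n^2$, and $|S_y|\le\alpha$ for all $y$.

**Strong representations.** A *strong representation* of a graph consists of subspaces $U_x\subseteq\mathbb F^d$ and a functional $\lambda$ on $\mathbb F^d$. For adjacent $x,y$, the space $U_x\cap U_y$ must contain a vector with $\lambda=1$. For distinct nonadjacent $x,y$, it must be zero.

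Such a representation shows that $\mathrm{pd}_{\mathbb F}(G)\le d$. If $\lambda$ is nonzero on every $U_x$, the slices $U_x\cap\{\lambda=1\}$ also show that $\mathrm{ad}_{\mathbb F}(G)\le d$. A direct sum of strong representations of graphs on a common vertex set strongly represents their union.

**Interpretation.** Specifying a graph of arboricity $\alpha$ takes about $\alpha\log(4n/\alpha)$ bits per vertex. A $d\times d$ table with $\log Q$ useful bits per entry holds this much information when $d=\Phi(\alpha)$.

## 3 Related Work

**Dimensions of graphs.** The survey of Pudlák and Rödl (1994) covers projective and affine dimension. Dinesh et al. (2016) study variants that are closer to branching program size, and record the closure of projective representations under direct sums and tensor products. From Chanpuriya et al. (2021) we take the plan of orienting a sparse graph, encoding each in-neighborhood by the roots of a polynomial, and then merging the directions. They merge with an entrywise product of matrices, whose role is played here by the direct sum.

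**Square-root constructions.** Folding a coefficient vector into a table is the device of Paterson and Stockmeyer (1973). Bilinear table lookups give $O(\sqrt n)$ linear protocols for conditional disclosure of secrets (Gay et al., 2015), and Beimel et al. (2017) give tight bounds for related schemes on sparse graphs. Those protocols are close relatives of bipartite affine representations, and they anticipate the square root in Lemma 4.5.

For span programs (Karchmer and Wigderson, 1993), the $O(2^{N/2})$ construction goes back to work of Lupanov and Nechiporuk on switching networks; see Jukna (2012). The zero-pattern method of Rónyai et al. (2001) gives the lower bound $\Omega(2^{N/2}/\sqrt N)$ over every field.

**Blocks and induced matchings.** Saving a logarithm by handling short blocks together is a classical idea of Lupanov; see again Jukna (2012). Birk et al. (1993) used induced matchings to avoid interference on shared channels. Alon et al. (2012) constructed nearly complete graphs that decompose into large induced matchings, and Lemma 4.6 is a simplified form of their construction. We use these graphs to let a single subspace intersection test many table entries.

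## 4 Theoretical Results

We begin with the result whose proof we adapt.

**Theorem 4.1** (Sign Representation by Arboricity; Chanpuriya et al., 2021). *If a graph has arboricity $\alpha\ge1$, then some real matrix of rank $O(\alpha^2)$ is positive at the adjacent pairs and negative elsewhere.*

For subspaces, we obtain the optimal dependence on all parameters.

**Theorem 4.2** (Optimal Dimension for Given Arboricity). *For every field $\mathbb F$ and all integers $n\ge2$ and $1\le\alpha\le n$, the maximum of $\mathrm{pd}_{\mathbb F}(G)$ over $n$-vertex graphs of arboricity at most $\alpha$ is*

$$\Theta\big(\Phi(\alpha)+L\big)=\Theta\left(\sqrt{\frac{\alpha\log(4n/\alpha)}{\log\min(q,n)}}+\frac{\log n}{\log\min(q,n)}\right).$$

*The same holds for $\mathrm{ad}_{\mathbb F}(G)$.*

**Corollary 4.3** (Optimal Dimension for All Graphs). *Every $n$-vertex graph has projective and affine dimension $O\big(\sqrt{n/\log\min(q,n)}\big)$ over $\mathbb F$. For almost all $n$-vertex graphs, both dimensions have this order.*

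We first build tables for sparse and for dense families. We then convert tables into representations of graphs, and finally prove the lower bounds.

**Tables for sparse families.** A small field has too few elements to label the vertices. The following lemma replaces the Vandermonde vectors in that case.

**Lemma 4.4.** *Suppose $q<n$. Let $\mathcal T$ be a collection of at most $n^3$ subsets of $X$, each of size at most $k$. If $a\ge1$ and $b\ge a+k/a+3L+1$ are integers, there are $u_x\in\mathbb F^a$ and $v_x\in\mathbb F^b$ such that, for every $T\in\mathcal T$, the matrices $u_xv_x^\top$ with $x\in T$ are linearly independent.*

*Proof.* Choose all vectors independently, with $u_x$ uniform in $\mathbb F^a\setminus\{0\}$ and $v_x$ uniform in $\mathbb F^b$. Fix $T$ and condition on the $u_x$. For nonzero $c\in\mathbb F^T$, let $E(c)=\mathrm{span}\{u_x:c_x\ne0\}$. The $b$ columns of $\sum_xc_xu_xv_x^\top$ are independent and uniform in $E(c)$, so this sum vanishes with probability $q^{-b\dim E(c)}$.

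For a fixed subspace $E$ of dimension $\rho\ge1$, at most $q^{|\{x\in T:\,u_x\in E\}|}$ vectors $c$ have $E(c)=E$. The expectation of this quantity over the $u_x$ is $g(\rho)^{|T|}$, where

$$g(\rho)=1-\beta+\beta q^\rho,\qquad \beta=\frac{q-1}{q^a-1}\in(0,1].$$

The function $\log g$ is convex, with $g(0)=1$ and $g(a)=q$. Thus $g(\rho)\le q^{\rho/a}$. There are at most $q^{a\rho}$ subspaces of dimension $\rho$, so $T$ is dependent with probability at most

$$\sum_{\rho=1}^aq^{(a+k/a-b)\rho}\le\sum_{\rho=1}^a(qn^3)^{-\rho}<n^{-3}.$$

A union bound over $\mathcal T$ finishes the proof. ∎

**Lemma 4.5.** *For $\alpha\ge1$, every $(n,\alpha)$-family has $w(S)=O(\sqrt{\alpha L}+L)$.*

*Proof.* Put $k=\lfloor\alpha\rfloor+1$, $a=\lceil\sqrt{k/L}\rceil$, $b=\lceil a+k/a+3L+1\rceil$ and $\ell=\lfloor L\rfloor+1$. We first find vectors $u_x\in\mathbb F^a$, $v_x\in\mathbb F^b$ and matrices $C_{y,1},\dots,C_{y,\ell}\in\mathbb F^{a\times b}$ such that

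$$x\in S_y\iff u_x^\top C_{y,j}v_x=0\ \text{ for all }j.\tag{3}$$

If $q\ge n$, choose distinct $\theta_x\in\mathbb F$. Let $u_x=(\theta_x^{bi})_{0\le i<a}$ and $v_x=(\theta_x^{i})_{0\le i<b}$. The polynomial $\prod_{s\in S_y}(z-\theta_s)$ has degree less than $k\le ab$. Take each $C_{y,j}$ to be its table of coefficients.

If $q<n$, apply Lemma 4.4 to all sets $S_y\cup\{x\}$. For each $y$, draw the $C_{y,j}$ independently and uniformly among matrices $C$ with $u_s^\top Cv_s=0$ for all $s\in S_y$. By linear independence, a given $x\notin S_y$ passes all $\ell$ tests with probability $q^{-\ell}<1/n$. So some choice satisfies (3).

Now take $\mathbb F\times\mathbb F^b$ as the input space, and set

$$W_y(t,v)=(C_{y,1}v,\dots,C_{y,\ell}v),\qquad\lambda(t,v)=t,$$

$$U_x=\big\{\big((t,tv_x),(w_1,\dots,w_\ell)\big):\ t\in\mathbb F,\ u_x^\top w_j=0\text{ for all }j\big\}.$$

Conditions (T1) and (T2) follow from (3). The width is $1+b+a\ell=O(\sqrt{\alpha L}+L)$. ∎

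**Tables for dense families.** When $\alpha$ is close to $n$, Lemma 4.5 loses a factor of up to $\sqrt{\log n}$. To recover it, we let each table entry name a whole block of elements of $S_y$. The next two lemmas supply the positions of the entries and the blocks. A matching is *induced* if the graph has no other edge between its endpoints.

**Lemma 4.6** (after Alon et al., 2012). *For large $a$ and every integer $1\le r\le a^{1/3}$, some bipartite graph with at most $a$ vertices on each side contains at least $a^2/(8r)$ edge-disjoint induced matchings of size $r$.*

*Proof.* Choose $A=2^k$ with $a/2<A\le a$, and let both sides be $\{0,1\}^k$. Join $u$ to $v$ when their Hamming distance satisfies $|\delta(u,v)-k/2|\le\sqrt k$. By Chebyshev's inequality there are at least $3A^2/4$ edges.

Color the cube greedily with at most $(k+1)^{2\sqrt k}$ colors, so that distinct points within distance $2\sqrt k$ get different colors. Classify each edge $(u,v)$ by the color of $u$ and the integer vector $u+v\in\{0,1,2\}^k$. For large $a$ there are at most $3^k(k+1)^{2\sqrt k}\le A^{1.6}$ classes.

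Let $(u,v)$ and $(u',v')$ be distinct edges in one class. Then $u\ne u'$, so $\delta(u,u')>2\sqrt k$. All four vectors agree in the coordinates where $u$ and $v$ agree. In the other coordinates, $v'$ is the complement of $u'$. Therefore

$$\delta(u,v')=\delta(u,v)-\delta(u,u')<k/2-\sqrt k,$$

and $(u,v')$ is not an edge. Each class is thus an induced matching.

Cut the classes into pieces of size $r$. This discards at most $rA^{1.6}\le A^2/4$ edges, and leaves at least $A^2/(2r)\ge a^2/(8r)$ pieces. ∎

**Lemma 4.7.** *Let $n$ be large, and let $\sigma\ge8$ and $t\ge1$ be integers with $K:=\sigma^t\le n^{1/50}$. Let $m\ge n^{1/10}$ and $r=\lceil4m/t\rceil$. Suppose $|Z|\le\sigma m/8$, and we are given at most $n^2$ subsets of $Z$, each of size at most $m$.*

*Then there are $r$ lists, each consisting of $K$ pairwise disjoint subsets of $Z$ called blocks, with the following property. For each given subset $R$, one can select at most one block from each list so that the selected blocks lie in $R$ and cover all but at most $m/4$ of its elements.*

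*Proof.* Pad $Z$ to size $\lfloor\sigma m/8\rfloor$ with dummy elements, which are deleted from the blocks at the end. Since $t\le\log n$, we have $Kt\le m/8$. Form each list independently by drawing $Kt$ elements without replacement and cutting the sequence into $K$ blocks of size $t$.

Fix $R$ and process the lists in order. At each step, let $R'$ be the part of $R$ not yet covered, and select the first block contained in $R'$, if there is one. Call the step *good* if a block is selected or if $|R'|<m/4$.

Suppose $|R'|\ge m/4$. Given all earlier draws, each draw of the current list lands in $R'$ with probability at least $(m/4-Kt)/|Z|\ge1/\sigma$. So each block lies in $R'$ with conditional probability at least $1/K$, and some block is selected with probability at least $1-(1-1/K)^K>1/2$.

Every step is therefore good with conditional probability at least $1/2$. By Hoeffding's inequality, at least $r/4\ge m/t$ steps are good, except with probability $e^{-r/8}$. In that event fewer than $m/4$ elements remain at the end. Otherwise every good step would have covered $t$ new elements, giving $|R|\ge m+m/4$. Finally, $n^2e^{-r/8}<1$, so one choice of lists works for every $R$. ∎

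**Lemma 4.8.** *Let $n$ be large and $n^{0.99}\le\alpha\le n$. For every $(n,\alpha)$-family $S$, there are sets $S'_y\subseteq S_y$ with $|S_y\setminus S'_y|\le\alpha/2$ and $w(S')=O(\Phi(\alpha))$.*

*Proof.* *Parameters.* Put

$$\sigma=\lceil8n/\alpha\rceil,\quad Q_0=\min(q,n^{1/50}),\quad t=\max\Big(1,\Big\lfloor\frac{\log Q_0}{\log\sigma}\Big\rfloor\Big),\quad K=\sigma^t.$$

Let $\ell\ge1$ be the least integer with $q^\ell>K$. For large $n$ we have $\sigma\le K\le n^{1/50}$ and $t,\ell\le\log n$.

If $\sigma\le Q_0$, then $K\le q$, so $\ell\le2$, and $t\ge\log Q_0/(2\log\sigma)$. If $\sigma>Q_0$, then $t=1$, $Q_0=q$, and $\ell\le1+\log\sigma/\log q$. In both cases

$$\frac\ell t\le\frac{4\log\sigma}{\log Q_0}=O\left(\frac{\log(4n/\alpha)}{\log Q}\right).\tag{4}$$

*Blocks.* Let $J=\lceil\alpha/n^{1/10}\rceil$ and $m=2\alpha/J$, so that $n^{1/10}\le m\le2n^{1/10}$. Place the elements of $X$ independently and uniformly into groups $X_1,\dots,X_J$. The expectations of $|S_y\cap X_g|$ and $|X_g|$ are at most $m/2$ and $\sigma m/16$, respectively. By Chernoff's bound, each exceeds twice its bound with probability at most $e^{-m/6}$. So we can fix a partition with

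$$|S_y\cap X_g|\le m\quad\text{and}\quad|X_g|\le\sigma m/8\qquad\text{for all }y,g.$$

Apply Lemma 4.7 in each group to the sets $S_y\cap X_g$. This gives lists indexed by $(g,i)$, where $1\le i\le r=\lceil4m/t\rceil$, and a selection of blocks for each $y$. Let $S'_y$ be the union of the blocks selected for $y$. Then $|S_y\setminus S'_y|\le Jm/4=\alpha/2$. The total number of lists satisfies $8\alpha/t\le Jr\le10\alpha/t$.

*Layout.* Let $a=\lceil\sqrt{8Jr/\ell}\rceil$. Then $a\ge n^{0.49}$ and $r\le a^{1/3}$ for large $n$, so Lemma 4.6 applies. Call the two sides of its graph rows and columns. Take $\ell$ copies of this graph that share their rows and have disjoint sets of columns.

The resulting graph $H$ has at most $a$ rows and at most $a\ell$ columns. An induced matching in one copy remains induced in $H$. Hence $H$ contains at least $\ell a^2/(8r)\ge J$ edge-disjoint induced matchings of size $r$. Assign a different one to each group $g$, and write its edges as $(\rho_{g,i},\gamma_{g,i})$ for $1\le i\le r$.

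*Representation.* Fix distinct nonzero vectors $z_1,\dots,z_K\in\mathbb F^\ell$. Let $W_y$ be an array indexed by the rows and columns of $H$, whose entries are column vectors in $\mathbb F^\ell$. Its entry at $(\rho_{g,i},\gamma_{g,i})$ is $z_\kappa$ if the $\kappa$-th block of list $(g,i)$ was selected for $y$. All other entries are zero. As a matrix over $\mathbb F$, it has at most $a\ell$ rows and at most $a\ell$ columns.

For $x\in X_g$, let $I(x)$ be the set of $i$ such that $x$ lies in a block of list $(g,i)$. This block is unique; call its index $\kappa(x,i)$. Let $U_x$ consist of all $(v,w)$ such that $v$ is supported on $\{\gamma_{g,i}:i\in I(x)\}$ and

$$w_{\rho_{g,i}}=v_{\gamma_{g,i}}\,z_{\kappa(x,i)}\qquad\text{for all }i\in I(x).$$

The array $W_y$ is supported on the edges of $H$, and the matching of group $g$ is induced. So for $v$ with this support,

$$(W_yv)_{\rho_{g,i}}=v_{\gamma_{g,i}}\,W_y[\rho_{g,i},\gamma_{g,i}].$$

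Thus $(v,W_yv)\in U_x$ iff $v$ is supported on those $\gamma_{g,i}$ for which a block containing $x$ was selected for $y$ from list $(g,i)$. Such an $i$ exists iff $x\in S'_y$. Taking $\lambda$ to be the sum of the coordinates gives (T1) and (T2).

By (4), the width is at most $2a\ell=O(\sqrt{\alpha\ell/t})=O(\Phi(\alpha))$. ∎

**Theorem 4.9** (Tables for All Densities). *For $1\le\alpha\le n$, every $(n,\alpha)$-family has $w(S)=O(\Phi(\alpha)+L)$.*

*Proof.* Bounded $n$ is covered by Lemma 4.5. For large $n$, apply Lemma 4.8 repeatedly to the uncovered parts, with size bounds $\alpha,\alpha/2,\dots$, until the bound is some $\beta<n^{0.99}$. By (1) and (2), these steps have total width $O(\Phi(\alpha))$.

Lemma 4.5 represents the remainder with width $O(\sqrt{\beta L}+L)$. Since $\log(4n/\beta)\ge0.01\log n$, we have $\sqrt{\beta L}\le10\,\Phi(\beta)\le10\,\Phi(\alpha)$. ∎

**From tables to graphs.** A table representation does not control intersections between two vertices on the same side. We remove these intersections using the classical geometry of the two rulings of a quadric.

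Let $h=\lceil L\rceil$, and let $\mathbb K$ be an extension of $\mathbb F$ of degree $h$. If $q\ge n$, this is $\mathbb F$ itself. Since $|\mathbb K|\ge n$, we can give the $n$ vertices distinct labels $\theta_x\in\mathbb K$.

**Lemma 4.10.** *Let $G$ be an $n$-vertex bipartite graph with sides $X,Y$, and let $S_y$ be the neighborhood of $y\in Y$. Then $G$ has a strong representation of dimension at most $4(w(S)+h)$.*

*Proof.* Take a table representation of least width, and let $V_y=\{(v,W_yv)\}$. Embed $\mathbb F^b\times\mathbb F^a$, linearly over $\mathbb F$, in a $\mathbb K$-vector space $E$ with $\dim_{\mathbb F}E\le w(S)+h$. Extend $(v,w)\mapsto\lambda(v)$ to an $\mathbb F$-linear functional on $E$. Define $\mathbb F$-subspaces of $E^4$ by

$$U'_x=\{(s,\ \theta_xs,\ s',\ \theta_xs'):s\in U_x,\ s'\in E\},$$

$$U'_y=\{(s,\ s',\ \theta_ys,\ \theta_ys'):s\in V_y,\ s'\in E\}.$$

Two subspaces on the same side meet only in zero, because the difference of their labels is invertible. For opposite sides, commutativity of $\mathbb K$ gives

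$$U'_x\cap U'_y=\{(s,\ \theta_xs,\ \theta_ys,\ \theta_x\theta_ys):s\in U_x\cap V_y\}.$$

Apply the functional to the first component. The claim follows from (T1) and (T2). ∎

**Lemma 4.11.** *Suppose the $n$ vertices of $G$ are ordered so that each has fewer than $L$ earlier neighbors. Then $G$ has a strong representation of dimension $O(L)$ in which $\lambda$ is nonzero on every subspace.*

*Proof.* If $q\ge n$, then $L=1$ and $G$ has no edges. Use the lines spanned by $(1,\theta_x)$, with $\lambda$ the first coordinate.

Suppose $q<n$. For each vertex $z$, let $P_z$ be a copy of the $\mathbb F$-space $\mathbb F\times\mathbb K$. On $\bigoplus_zP_z$, let $\lambda$ be the sum of the first coordinates. Let $U_x$ be spanned by $P_x$ together with the vector $(1,\theta_x)\in P_z$ for each earlier neighbor $z$ of $x$. Comparing the summands one at a time shows that this is a strong representation. Also, $\dim U_x\le2h+1$.

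Together, the spaces $U_x+U_y$ contain fewer than $n^2q^{4h+2}\le q^{6h+2}$ nonzero vectors. A uniformly random linear map $\pi$ into $\mathbb F^{6h+3}$ kills each with probability $q^{-6h-3}$. So some $\pi$ is injective on every $U_x+U_y$. The map $(\lambda,\pi)$ then preserves all pairwise intersections, and its first coordinate is the required functional. ∎

*Proof of the upper bounds in Theorem 4.2 and Corollary 4.3.* Every nonempty subgraph of $G$ has average degree less than $2\alpha$. Hence the vertices can be ordered so that each has at most $\Delta=\min(2\alpha,n)$ earlier neighbors. Put $G_0=G$ and $\Delta_j=\Delta/2^j$.

Suppose each vertex has at most $\Delta_j$ earlier neighbors in $G_j$, where $\Delta_j\ge L$. Two-color the vertices in order, so that each vertex shares its color with at most half of its earlier neighbors in $G_j$. Let $G_{j+1}$ consist of the monochromatic edges. It satisfies the bound $\Delta_{j+1}$.

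Split the other edges of $G_j$ into two bipartite graphs according to the color of the later endpoint. In each graph, take $Y$ to be that color class and $X$ the other. The neighborhoods of $Y$ form an $(n,\Delta_j)$-family. By Theorem 4.9, Lemma 4.10 and (1), both graphs have strong representations of dimension $O(\Phi(\Delta_j)+L)=O(\Phi(\Delta_j))$.

At the first $j$ with $\Delta_j<L$, represent $G_j$ by Lemma 4.11. The direct sum of all these representations strongly represents $G$, and the last summand makes $\lambda$ nonzero on every subspace. By (1), the dimension is $O(\Phi(\Delta)+L)=O(\Phi(\alpha)+L)$.

For the corollary, take $\alpha=n$ and use $L\le\sqrt2\,\Phi(n)$. ∎

**Matching lower bounds.** The *zero pattern* of a list of polynomials at a point records which of them vanish there. Rónyai et al. (2001) proved that, over any field, $m$ polynomials of degree at most $D$ in $p$ variables have at most $\binom{mD+p}{p}\le(mD+1)^p$ zero patterns.

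**Lemma 4.12.** *Let $M_1,\dots,M_m$ be matrices whose entries are taken from $p$ variables. Suppose each has at most $D$ rows or at most $D$ columns. As the variables range over $\mathbb F$, the sequence of ranks takes at most $\min(q,mD^2+1)^p$ values.*

*Proof.* The bound $q^p$ is immediate. For the other bound, fix one witness point for each rank sequence. For each $i$ and $1\le k\le D$, choose a matrix $A_{ik}$ with $k$ rows and a matrix $B_{ik}$ with $k$ columns, over the algebraic closure of $\mathbb F$. Choose them so that $\det(A_{ik}M_iB_{ik})\ne0$ at every witness where $\operatorname{rank}M_i\ge k$. This is possible because we need only avoid the zeros of finitely many nonzero polynomials over an infinite field.

The determinant vanishes wherever $\operatorname{rank}M_i<k$. So the witnesses give distinct zero patterns of $mD$ polynomials of degree at most $D$. ∎

*Proof of the lower bounds in Theorem 4.2 and Corollary 4.3.* Both maxima are at least 1, so we may assume $n\ge4$. Since $\Phi(\alpha)\le n$, we need only consider dimensions $1\le d\le n$.

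A linear or affine subspace of $\mathbb F^d$ is the solution set of $d$ equations. Whether two subspaces meet is determined by the ranks of the stacked coefficient matrix and the stacked augmented matrix. Apply Lemma 4.12 with $m\le n^2$, $D=d+1$ and $p\le2nd^2$. For either notion of dimension, at most $Q^{12nd^2}$ labeled graphs have dimension at most $d$. Comparing with $2^{\binom n2}$ proves the corollary.

For the theorem, let $\nu=\lfloor n/2\rfloor$ and $\beta=\min(\alpha,\lfloor\nu/2\rfloor)$, so that $\alpha/8\le\beta\le\alpha$. Take disjoint vertex sets $X,Y$ of size $\nu$, and let each vertex of $Y$ choose $\beta$ neighbors in $X$. Each resulting graph is a union of $\beta$ star forests, and there are at least $(\nu/\beta)^{\beta\nu}$ of them. Since $\nu/\beta\ge2$, we have $\log(4n/\alpha)\le5\log(\nu/\beta)$. Representing all these graphs therefore requires $d=\Omega(\Phi(\alpha))$.

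Finally, consider a matching with $\nu$ edges. Choose a point in the intersection for each edge, taking it nonzero in the projective case. These points are distinct, so $q^d\ge\nu$. This gives $d=\Omega(L)$ when $q<n$. When $q\ge n$ we have $L=1$. ∎

## 5 Application to Span Programs

A *span program* over $\mathbb F$ consists of a nonzero target vector and a list of vectors, each labeled by a variable or its negation. It accepts an input iff the target is in the span of the vectors whose labels are true. Its *size* is the length of the list.

**Theorem 5.1** (Optimal Span Program Size). *Every Boolean function of $N\ge1$ variables has a span program over $\mathbb F$ of size*

$$O\Big(\sqrt{2^N/\min(N,\log q)}\Big).$$

*Almost all such functions require size of this order.*

*Proof.* Constant functions have size at most 2, so let $f$ be nonconstant. Put $k=\lceil N/3\rceil$. After adding dummy variables, write the function as $f(x,y,z)$ with $x,y,z\in\{0,1\}^k$.

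The sets $S_{yz}=\{x:f(x,y,z)=1\}$ form a $(2^k,2^k)$-family. By Theorem 4.9 and (1), they have a table representation $(W_{yz},U_x,\lambda)$ of width

$$d=a+b=O\Big(\sqrt{2^k/\min(k,\log q)}\Big).$$

*A linear system.* For each binary string $p$ of length at most $k$, introduce unknowns $v_p\in\mathbb F^b$, $w_p\in\mathbb F^a$ and $s_p\in\mathbb F^b\times\mathbb F^a$. Impose the following permanent constraints, where $x',y',z'$ range over $\{0,1\}^k$:

$$\lambda(v_\emptyset)=1,\qquad s_\emptyset=(v_\emptyset,w_\emptyset),\qquad w_{z'}=\sum_{y'}W_{y'z'}v_{y'},\qquad s_{x'}\in U_{x'},$$

$$v_p=v_{p0}+v_{p1},\qquad s_p=s_{p0}+s_{p1}\qquad(|p|<k).$$

For each $p$ of length $i-1<k$ and each bit $c$, also impose the conditional equations

$$v_{pc}=0\ \text{ if }y_i\ne c,\qquad s_{pc}=0\ \text{ if }x_i\ne c,\qquad w_{pc}-w_p=0\ \text{ if }z_i=c.$$

These amount to $m<4\cdot2^kd$ scalar conditional equations.

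We claim that the system is solvable iff $f(x,y,z)=1$. In any solution, $v_y=v_\emptyset$ and $v_{y'}=0$ for $y'\ne y$. Also, $s_x=s_\emptyset$ and $w_z=w_\emptyset$. Hence $(v_\emptyset,W_{yz}v_\emptyset)\in U_x$ with $v_\emptyset\ne0$, and (T2) gives $f(x,y,z)=1$.

Conversely, take $v$ from (T1). Set $v_p=v$ on the prefixes of $y$, and $s_p=(v,W_{yz}v)$ on the prefixes of $x$, with zeros elsewhere. Set $w_{z'}=W_{yz'}v$ for strings of length $k$. For shorter strings, define $w_p=w_{pc}$ recursively, where $c=z_{|p|+1}$. This is a solution.

*Conversion to a span program.* The $j$-th conditional equation requires a linear form $\psi_j$ to vanish whenever a certain literal $\xi_j$ is false. Let $\mathcal A\subseteq\mathbb F^m$ be the image under $(\psi_1,\dots,\psi_m)$ of the solutions of the permanent constraints. Then $f=1$ iff $\mathcal A$ contains a vector supported on $\{j:\xi_j\text{ is true}\}$.

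Since $f$ is nonconstant, $\mathcal A$ is nonempty and does not contain zero. So $\mathcal A=\tau+\mathcal A_0$, where $\mathcal A_0$ is a linear subspace and $\tau\notin\mathcal A_0$. In $\mathbb F^m/\mathcal A_0$, take the image of $\tau$ as the target, and label the image of the $j$-th unit vector by $\xi_j$. This program computes $f$.

To remove the dummy variables, fix their values. Delete the vectors whose labels become false. Replace each vector whose label becomes true by two copies, labeled by a remaining variable and its negation. The size is at most $2m=O(2^kd)$, which is the claimed bound because $N\le3k\le N+2$.

*Lower bound.* Put $\mu=\min(N,\log q)$ and $m=\lfloor\frac14\sqrt{2^N/\mu}\rfloor$. A program of size at most $m$ can be padded to size $m$ and placed in $\mathbb F^{m+1}$. There are $(2N)^m$ labelings. For each labeling, the function is determined by the ranks of $2^{N+1}$ matrices: the vectors available on each input, with and without the target. By Lemma 4.12, the number of functions computed is at most

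$$(2N)^m\min(q,2^{7N})^{(m+1)^2}\le2^{(7/16+o(1))2^N}.$$

This is a vanishing fraction of all $2^{2^N}$ functions. ∎

## 6 Conclusion

The counting bounds for projective dimension, affine dimension and span program size are tight over every field. For the two graph parameters, the optimal order is now known for every arboricity as well. Root polynomials, or random substitutes for them, handle sparse neighborhoods, and induced matchings recover the logarithmic factor for dense ones. We have not optimized the constants. Our lower bounds are nonconstructive, so the problem of finding explicit graphs with superlogarithmic projective dimension is not addressed here.
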